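# A Short Proof That Regular Hierarchical Latent Class Models Are Finite in Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based methods for learning hierarchical latent class models work in the space of regular models. Zhang (2004) proved that this space is finite for any given set of manifest variables. His proof counts model structures through three lemmas and treats the cardinalities of latent variables separately. In this paper we derive the theorem from one inequality. We add the cardinality of a node to the size of its subtree and observe that the sum is at most the product of the corresponding sums for its children. This bounds the number of nodes and all the cardinalities at once. The proof is self-contained and needs no additional assumptions.

**Keywords:** Hierarchical latent class models, latent tree models, regularity, model search space

## 1. Introduction

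A *hierarchical latent class (HLC) model*, now also called a *latent tree model*, explains the dependence among observed categorical variables by placing them at the leaves of a tree of latent variables. To learn such a model, one has to choose the tree and the number of states of each latent variable. Each choice offers infinitely many possibilities.

Zhang (2004) removes redundant possibilities by imposing a local condition called *regularity*. The theory in his paper leads up to its Theorem 4, which says that only finitely many regular models exist over given observed variables. This theorem supplies the finite search space for his learning algorithm, and all three of his lemmas serve to prove it. We take it to be the main theorem of that paper.

### 1.1 Our Work

A family of models can be infinite because its trees grow or because its cardinalities grow. We rule out both by tracking one quantity, the cardinality of a node plus the number of nodes in its subtree.

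The reason for adding the two is as follows. Passing from an only child to its parent gains one node, but regularity forces the loss of at least one state, so the sum cannot increase. When there are several children, the product of their sums is large enough to absorb the extra node. The proof is therefore a single induction whose step is one displayed line.

### 1.2 Related Literature

The theorem goes back to Zhang (2002), and the proof we compare with is that of Zhang (2004). Later accounts quote the result (Zhang and Kočka, 2004; Wang *et al.*, 2008; Mourad *et al.*, 2013; Zwiernik, 2017). We know of no other proof.

The argument closest to ours is Lemma 3 of Zhang and Kočka (2004), which was proved in a study of effective dimensions. It shows by induction that the states of a latent node in a regular model can be mapped injectively to the joint states of the observed nodes below it. This bounds cardinalities, but not the number of nodes. Similar product inequalities govern the ranks of tree tensor networks on a fixed tree (Falcó *et al.*, 2015; Jovcheva *et al.*, 2025).

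Multiplying local bounds along a tree is thus a known idea. So is rooting a tree at a leaf, which is routine in combinatorics and phylogenetics. Our contribution is to include the size of the subtree in the quantity being multiplied, which makes a separate study of model structures unnecessary.

### 1.3 Organization of Paper

Section 2 gives the definitions and reviews the earlier proof. Section 3 contains the whole of the new proof. Section 4, on which that proof does not depend, recovers the numerical estimates in Zhang's lemmas. Section 5 concludes.

## 2. HLC Models and Regularity

Fix *manifest variables* $Y_1,\ldots,Y_n$, where $n\ge 2$. The *cardinality* $|X|$ of a variable $X$ is its number of states, a positive integer.

An *HLC model structure* is a finite undirected tree whose leaves are $Y_1,\ldots,Y_n$. The other nodes, each of which has at least two neighbors, are *latent*. An *uninstantiated HLC model*, or *model* for short, is a structure together with a cardinality for each latent node. Names of latent nodes and of their states are immaterial. Like Zhang (2004), we work with unrooted models. This does not affect finiteness, since a finite tree has finitely many possible roots.

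A model is *regular* if every latent node $Z$, with neighbors $X_0,X_1,\ldots,X_k$, satisfies

$$|Z|\le \frac{\prod_{i=0}^{k}|X_i|}{\max_{0\le i\le k}|X_i|},\qquad\text{with strict inequality if } k=1. \tag{1}$$

Zhang also requires that one of the two neighbors be latent when $k=1$. We never use this requirement, so our results hold with or without it.

A latent node with exactly two neighbors is *singly connected*. The earlier proof of finiteness has five steps.

1. Singly connected nodes are shown to be nonadjacent.
2. A degree count, due to Kočka, bounds the size of trees that have no singly connected nodes.
3. By eliminating singly connected nodes, the bound is extended to fewer than $3n$ latent nodes in general.
4. Structures are encoded as vectors of sets of leaves, which shows that there are fewer than $2^{3n^2}$ of them.
5. Each structure is stated to admit only finitely many choices of cardinalities.

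The last step is presented as evident from regularity. It does need an argument, because (1) bounds unknown cardinalities in terms of one another. For instance, if three latent nodes formed a cycle, each with one manifest neighbor, then any common cardinality would satisfy (1). On a tree, the induction of Zhang and Kočka (2004) supplies the argument. In the next section, one induction of that kind replaces all five steps.

## 3. Finiteness of the Set of Regular Models

**Theorem 1** (Zhang, 2004, Theorem 4) *There are only finitely many regular uninstantiated HLC models over $Y_1,\ldots,Y_n$.*

The proof rests on one lemma. Root the tree at the leaf $Y_1$, so that every latent node has a parent and at least one child. For a node $X\neq Y_1$, consider the subtree consisting of $X$ and its descendants. Let $s(X)$ be its number of nodes and $L(X)$ its set of manifest nodes.

**Lemma 1** *In a regular model, every node $X\ne Y_1$ satisfies*

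$$|X|+s(X)\le\prod_{Y\in L(X)}\bigl(|Y|+1\bigr).$$

**Proof:** We use induction on $s(X)$. For a manifest node the two sides are equal.

Let $X$ be latent, with parent $X_0$ and children $X_1,\ldots,X_k$. Then

$$|X|+\sum_{i=1}^k s(X_i)\;\le\;\prod_{i=1}^k|X_i|+\sum_{i=1}^k s(X_i)\;\le\;\prod_{i=1}^k\bigl(|X_i|+s(X_i)\bigr). \tag{2}$$

The first inequality follows from (1), whose denominator is at least $|X_0|$. It is strict if $k=1$.

For the second, expand the product on the right. It contains the term $\prod_i|X_i|$ and, for each $i$, the term $s(X_i)\prod_{j\ne i}|X_j|\ge s(X_i)$. This inequality is strict if $k\ge2$, because the positive term $\prod_i s(X_i)$ is then left over.

One of the two inequalities is therefore always strict. All quantities are integers, so we may add 1 to the left end of (2), which turns it into $|X|+s(X)$. Now apply the induction hypothesis to each factor on the right, noting that the sets $L(X_i)$ partition $L(X)$. Q.E.D.

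**Proof of Theorem 1:** Let $B=\prod_{i=2}^n(|Y_i|+1)$. By Lemma 1, every latent node has fewer than $B$ states. By the same lemma, the only child $X$ of $Y_1$ has $s(X)<B$, so the whole tree has at most $B$ nodes. There are finitely many trees on at most $B$ nodes, and finitely many ways to give their latent nodes cardinalities below $B$. Q.E.D.

## 4. Size of the Search Space

Theorem 1 is now proved in full. The bound $B$ on the number of nodes is, however, larger than the linear bound that Zhang obtains along the way and uses in his complexity analysis. For readers who need his estimates, we show that the same rooting yields them in slightly sharper form.

Following Zhang, call a structure *regular* if no two of its singly connected nodes are adjacent. As he observed, every regular model has a regular structure. Indeed, by (1) a singly connected node has fewer states than either neighbor, and two nodes cannot each have fewer states than the other.

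**Theorem 2** *A regular structure over $n$ manifest variables has at most $3n-5$ latent nodes. The number of such structures is at most $(3n-3)^{4n-6}$, which is less than $2^{3n^2}$.*

**Proof:** Root the structure at $Y_1$ and let $\ell(X)$ be the number of elements of $L(X)$. We claim that, for $X\ne Y_1$,

$$s(X)\le\begin{cases}4\ell(X)-2&\text{if $X$ has exactly one child,}\\ 4\ell(X)-3&\text{otherwise.}\end{cases}$$

We again use induction. For a manifest node, $s(X)=\ell(X)=1$. If $X$ has one child, then that child is not singly connected, so $s(X)\le 1+(4\ell(X)-3)$. If $X$ has $k\ge2$ children, then $s(X)\le 1+4\ell(X)-2k\le4\ell(X)-3$. This proves the claim.

The subtree at the child of $Y_1$ thus has at most $4n-6$ nodes. Since $n-1$ of them are manifest, at most $3n-5$ are latent.

To count structures, name the latent nodes $Z_1,Z_2,\ldots$ and list the parents of $Y_2,\ldots,Y_n,Z_1,\ldots,Z_{3n-5}$, writing a blank for each absent node. The list determines the structure. It has $4n-6$ entries, each of which is $Y_1$, some $Z_j$, or a blank. Hence there are at most $(3n-3)^{4n-6}$ structures.

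Finally, $3n-3<2^{1+3n/4}$. This holds for $n=2$ and $n=3$, and each further increase of $n$ multiplies the left side by at most $3/2<2^{3/4}$. Consequently,

$$(3n-3)^{4n-6}<2^{(1+3n/4)(4n-6)}=2^{3n^2-n/2-6}<2^{3n^2}.$$

Q.E.D.

The bound $3n-5$ is attained by a regular model for every $n\ge3$ when the manifest variables have three states. Take a tree with $n-2$ latent nodes, each having three neighbors and three states, and insert a binary latent node into each of its $2n-3$ edges. Condition (1) reads $2<3$ at the inserted nodes and $3\le4$ at the other latent nodes. Every inserted node also has a latent neighbor.

The number $2^{3n^2}$ is sometimes quoted as a bound on the space of regular models (Mourad *et al.*, 2013; Zwiernik, 2017). It should be read as a bound on structures, because the number of models cannot be bounded in terms of $n$ alone. With three manifest variables of $r$ states each, the model with one latent node is regular for every latent cardinality up to $r^2$. For models, Lemma 1 and Theorem 2 together give the bound $(3n-3)^{4n-6}B^{3n-5}$.

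## 5. Conclusions and Future Directions

We have shown that the finiteness of the set of regular HLC models follows from one observation: at every latent node, the quantity $|X|+s(X)$ is at most the product of its values at the children. The proof needs no degree count, no elimination of nodes, no encoding of structures, and no separate treatment of cardinalities.

The proof also uses less than regularity. For one choice of root leaf, it needs only that each latent cardinality be at most the product of the children's cardinalities, and strictly smaller when there is one child. Theorem 1 therefore extends to all models with this property, even though they may contain long chains of singly connected nodes, to which the earlier proof does not apply.

Our bound on the number of models treats the cardinalities as independent choices, whereas (1) ties them together. An accurate count of regular models would have to take this dependence into account.
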